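# A dimension threshold for discontinuous energy shaping of nonholonomic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper the momentum and control action produced by the discontinuous energy-shaping law of Ferguson, Donaire, Renton and Middleton are analysed. That law drives the configuration of an $n$-dimensional port-Hamiltonian (pH) system with chained structure to the origin. Whether the system also comes to rest was left open. Here, the physical damping is taken to be continuous, and smooth away from the singular set of the controller. For any gains, it is shown that the momentum tends to zero along every solution of every such system if and only if $n\le7$. For each $n\ge8$, a solution with recurring velocity pulses and unbounded control is constructed. The damping in these examples is constant for odd $n$ and polynomial for even $n\ge10$. Finally, for smooth four-dimensional systems such as the car-like vehicle, the control energy is shown to be infinite for almost every initial state in a nonempty open set.

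## 1 Introduction

Brockett's condition prevents nonholonomic systems from being asymptotically stabilised to a point by smooth static feedback [3]. One response is to use feedback that is singular on a hypersurface, as Astolfi did for chained form systems [4]. Within the pH framework, non-smooth potential energy shaping was proposed in [5]. More recent designs for kinematic models include smooth energy pumping-and-damping [6] and exponentially convergent parking in polar coordinates [7].

The work [1] gave an explicit energy-shaping law for pH systems with chained structure in any dimension. The law requires no knowledge of the inertia or damping, and the configuration was proved to converge to the origin. The asymptotic behaviour of the momentum and control action was left for future research, both there and in the companion paper [2]. Barbalat's lemma does not settle the matter, because no bound on the acceleration is available. We are not aware of a later answer in the literature.

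In this paper, it is determined how far the convergence result of [1] extends to these signals. Under the regularity stated in Assumption 1, and for arbitrary gains:

- If $n\le7$, the momentum always tends to zero (Proposition 5).
- If $n\ge8$, it need not (Proposition 6). For $n=9$, a system with constant inertia and damping has a solution whose speed exceeds a fixed level at times $t_j\to\infty$, with control action at least $ct_j^4$.
- If $n=4$ and the damping is smooth, the control fails to be square integrable on a set of initial states of positive measure (Proposition 11).

The first two results come from a Duffing oscillator that appears in the closed loop on a fast time scale. Tracking its energy from pulse to pulse follows the Melnikov theory of slowly varying oscillators [8] and its multi-pulse extensions [9,10]. Here the small parameter tends to zero along the solution, so the required estimates are proved directly.

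**Notation:** $C$ and $c$ are positive constants that may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$. A subscript $x$ denotes differentiation in $x$, and a prime denotes differentiation in a rescaled time $\tau$.

## 2 Problem formulation

Let $n\ge3$, $z\in\mathbb R^n$ and $p\in\mathbb R^2$. A pH system with chained structure has the form

$$\dot z=Q\nabla_p\mathcal H,\qquad \dot p=-Q^\top\nabla_z\mathcal H+(J-D_0)\nabla_p\mathcal H+Gu,\tag{1}$$

where $\mathcal H=\frac12p^\top M_0^{-1}(z)p$ and $Q=Q_c\Theta(z)$. The columns of $Q_c$ are $(1,0,z_2,\dots,z_{n-1})^\top$ and $(0,1,0,\dots,0)^\top$. Any open-loop potential is cancelled by the controller, so it is omitted.

**Assumption 1.** The matrices $M_0>0$, $\Theta$, $G$ and $J=-J^\top$ are smooth, $\Theta$ and $G$ are invertible, and $J$ is linear in $p$. The damping $D_0(z,p)=D_0^\top\ge0$ is continuous, and smooth where $z_1\ne0$.

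For $z_1\neq0$, the coordinates $w$ of [1] are defined by $z_1=w_1$ and

$$z_2=w_1w_2+\sum_{i=3}^n\frac{w_1^{i-2}w_i}{(i-2)!},\qquad z_j=\sum_{i=3}^n\frac{w_1^{i+j-4}w_i}{(i+j-4)!}\quad(j\ge3).\tag{2}$$

Given gains $l_i>0$, $k>0$ and a constant $\hat D>0$, the control law is

$$u=-G^{-1}\Big\{Q^\top\nabla_zV+\Big[\hat D+\frac{k}{z_1^2}Q^\top e_1e_1^\top Q\Big]\nabla_p\mathcal H\Big\},\qquad V=\frac12\sum_{i=1}^nl_iw_i^2.\tag{3}$$

A *solution* will mean a solution of (1), (3) with $z_1(0)\ne0$. It is proved in [1, Section 5], using only the dynamics on $z_1\ne0$, that every solution exists for all $t\ge0$, keeps $z_1\ne0$, has bounded $(w,p)$, and satisfies $z(t)\to0$.

The reflection $z_1\mapsto-z_1$, $z_j\mapsto(-1)^{j-1}z_j$ for $j\ge2$ preserves $V$ and the class (1). We may therefore take $z_1>0$.

**Problem statement:** Determine the dimensions in which $p(t)\to0$ is guaranteed, and whether the control action must be bounded or have finite energy.

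## 3 Transformation of the closed-loop dynamics

In this section, the closed loop is written in terms of velocities and then rescaled. All estimates concern bounded $(w,p)$ and small $z_1$.

### 3.1 Velocity coordinates

Write $x=z_1$, $s=w_2$ and $v=(\dot z_1,\dot z_2)$. Define

$$M=\Theta^{-\top}M_0\Theta^{-1},\qquad D=\Theta^{-\top}(D_0+\hat D)\Theta^{-1},\qquad P=(Mv)_2,$$

$$m=M_{22},\qquad \bar m=\det M/m,\qquad \rho=M_{12}/m,$$

$$\phi=\sum_{i=3}^n\frac{x^{i-3}w_i}{(i-3)!},\qquad \mu=\rho+\phi.$$

The energy $H=\mathcal H+V$ satisfies $\dot H=-v^\top Dv-kv_1^2/x^2$. Hence

$$\int_0^\infty\big(|v|^2+v_1^2/x^2\big)\,dt<\infty.\tag{4}$$

**Lemma 2.** Define $c_3,\dots,c_n$ by

$$\psi(x)=\frac{x^{n-1}(x-1)^{n-3}}{(n-3)!}=\sum_{i=3}^n\frac{c_ix^{i+n-4}}{(i+n-4)!},$$

and let $\gamma=1+\sum c_i/(i-2)!$ and $a=\sum l_ic_iw_ix^{n-i}$. Then $c_n\ne0$ and

$$\begin{aligned}
\dot w_i&=c_ix^{2-i}sv_1\qquad(i\ge3),\\
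x\dot s&=P/m-(\mu+\gamma s)v_1,\\
\dot P&=-l_2s/x-(Dv)_2+O(|v|^2),\\
\bar m\dot v_1&=-kv_1/x^2-l_1x+l_2(\mu+\gamma s)s/x-x^{2-n}as+O(|v|).
\end{aligned}\tag{5}$$

**Proof.** Differentiating (2) and using $\dot z_j=z_{j-1}v_1$ shows that

$$\sum_{i=3}^n\frac{x^{i-2}\dot w_i}{(i+j-4)!}$$

equals $sv_1$ for $j=3$ and zero for $j>3$. The matrix $[1/(i+j-4)!]$ is invertible [1, Section 4.2]. Also, $\sum_ic_i/(i+j-4)!=\psi^{(n-j)}(1)$ equals one for $j=3$ and zero for $j>3$. This gives the first equation.

Differentiating $z_2$ gives $x\dot s=v_2-(\phi+\gamma s)v_1$. Since $v_2=P/m-\rho v_1$, this is the second equation.

Reading off the coefficients of $v$ in $\dot V$,

$$Q_c^\top\nabla_zV=\big(l_1x-l_2(\phi+\gamma s)s/x+x^{2-n}as,\ \ l_2s/x\big)^\top.$$

As $Mv=\Theta^{-\top}p$,

$$\tfrac{d}{dt}(Mv)=-Q_c^\top\nabla_zV-Dv-kx^{-2}v_1e_1+O(|v|^2).$$

The remaining equations follow from $(Mv)_1=\bar mv_1+\rho P$. ∎

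**Lemma 3.** In every dimension, $P(t)\to0$ and $s(t)\to0$.

**Proof.** Let $\mathcal K=P^2/(2m)+l_2s^2/2$. By (5),

$$\begin{aligned}
\dot{\mathcal K}&=-l_2(\mu+\gamma s)sv_1/x-P(Dv)_2/m+O(|v|^3),\\
\tfrac d{dt}(xsP)&=-l_2s^2+O(|v|^2+x|s||v|).
\end{aligned}\tag{6}$$

For small $x$, the function $F=\mathcal K+xsP\asymp P^2+s^2$ therefore satisfies $\dot F\le-cF+C(|v|^2+v_1^2/x^2)$. The claim follows from (4). ∎

### 3.2 The fast time scale

It remains to study $v_1$. Let $\kappa(x)=\sum_{i=3}^nl_ic_i^2x^{2(n-i)}\asymp1$ and

$$X=\sqrt{\bar m}\,v_1,\qquad Z=a/\sqrt\kappa,\qquad \Omega=\sqrt{\kappa/\bar m}\,x^{2-n}s.$$

Since $\dot a=\kappa x^{2-n}sv_1+a_xv_1$, the equations (5) give

$$\begin{aligned}
\dot X&=-\Omega Z-kX/(\bar mx^2)+O(x+|v|+|s|/x),\\
\dot Z&=\Omega X+O(|X|),\\
\dot\Omega&=\sqrt{\kappa/\bar m}\,x^{1-n}(P/m-\mu v_1)+O(|\Omega||v|/x).
\end{aligned}\tag{7}$$

Where $\mu<0$, replace $(Z,\Omega)$ by $(-Z,-\Omega)$ in the definitions that follow. For $\mu\ne0$, put

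$$T=\Big(\frac{\bar mx^{n-1}}{|\mu|\sqrt\kappa}\Big)^{1/2},\qquad \epsilon=\frac{kT}{\bar mx^2},\qquad h=\frac T{|\mu|},\qquad b=\frac{\sqrt{\bar m}\,P}{m\mu},$$

$$W=T\Omega,\qquad U=X-b,\qquad Y=Z+\tfrac12W^2,\qquad \mathcal E=\tfrac12U^2-\tfrac12YW^2+\tfrac18W^4.$$

**Lemma 4.** Suppose that $\mu\ne0$ and $|s|\le Cx$. Then $|v|\le C(|X|+|b|)$ and $|s|/x\asymp|\mu|\epsilon|W|$. In the time $d\tau=dt/T$,

$$\begin{aligned}
X'&=-WZ-\epsilon X+O\big(T(x+|v|+\epsilon|W|)\big),\\
Z'&=WX+O(T|v|),\\
W'&=b-X+O\big((\epsilon x+h)|v||W|\big),\\
b'&=O\big(h(|X|+|b|+\epsilon|W|)\big).
\end{aligned}\tag{8}$$

**Proof.** The first two claims follow from the definitions. By (5), $\dot\mu=O(|v|+|sv_1|/x)=O(|v|)$. Hence $\dot T=O((\epsilon x+h)|v|)$ and $\dot b=O((|s|/x+|v|+|b||v|)/|\mu|)$. Substitution into (7) gives (8). ∎

If the remainders are dropped and $\epsilon=b=0$, then $Y$ is constant and $W''=YW-W^3/2$. This is a Duffing oscillator with energy $\mathcal E$. Its homoclinic orbit is a velocity pulse of order one, lasting a time of order $T$.

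## 4 Convergence of the momentum for $n\le7$

**Proposition 5.** If $n\le7$ and Assumption 1 holds, then every solution satisfies $p(t)\to0$.

**Proof.** By Lemma 3, it suffices to show that $X\to0$. Suppose that $|X(t_j)|\ge2\delta>0$ with $t_j\to\infty$, and write $\xi=x(t_j)$. Limits below are taken as $j\to\infty$.

Let $R^2=X^2+Z^2$. By (7), its derivative is $O(v_1^2/x^2+|v_1|/x)$. Thus (4) gives, on $|t-t_j|\le1$,

$$x/\xi\to1,\qquad R\ge\delta,\qquad \int X^2dt=o(\xi^2).\tag{9}$$

*Step 1: dimensions $n\le5$.* No subsequence can satisfy

$$s=O(\xi^{n-4})\quad\text{on }[t_j,t_j+\xi^2].\tag{10}$$

Indeed, (10) gives $\dot X=O(\xi^{-2})$, so $|X|\ge\delta$ for a time $c\xi^2$, contrary to (9). As $s$ is bounded, this settles $n\le4$.

Next, for a large constant $K$, every subinterval of length $\xi^2$ contains a time at which

$$\Omega^2\le K\big[\xi^{-4}+\xi^{1-n}(|P|+|\mu|)\big].\tag{11}$$

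Otherwise $|\Omega|\ge\sqrt K\xi^{-2}$ and $|\dot\Omega|\le\Omega^2$ throughout that subinterval, and (7) gives

$$R^2=2X^2-\tfrac d{dt}(XZ/\Omega)+O(|X|+\xi).$$

Averaging yields $\delta^2\le CK^{-1/2}+o(1)$, which is false for large $K$.

By (5),

$$\tfrac d{dt}(x^\gamma s)=x^{\gamma-1}(P/m-\mu v_1).\tag{12}$$

Combining (11) and (12), on each such subinterval

$$|s|\le C\big[\xi^{n-4}+\xi\sup(|P|+|\mu|)\big].\tag{13}$$

For $n=5$ this implies (10). For $n=6,7$ it gives $|s|\le Cx$, so $\dot P$ and $\dot\mu$ are bounded.

*Step 2: $\ell=|\mu(t_j)|$ satisfies $\ell/\xi^{n-5}\to\infty$.* Suppose not. Since $\xi^2\le\xi^{n-5}$, we have $\mu=O(\xi^{n-5})$ on $[t_j,t_j+3\xi^2]$ along a subsequence. As (10) is impossible, (13) forces $P_j=|P(t_j)|$ to satisfy $P_j/\xi^{n-5}\to\infty$.

The right side of (12) then has constant sign. Thus $(x/\xi)^\gamma s$ changes by at least $c\xi P_j$ between the first and last thirds of the interval. However, (11) supplies a time in each third at which

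$$|s|\le C\big(\xi^{n-4}+\xi^{(n-3)/2}P_j^{1/2}\big)=o(\xi P_j),$$

which is a contradiction.

*Step 3: $b$ is small.* Fix a small $\theta>0$ and consider the window $|t-t_j|\le\theta\ell$, on which $|\mu|\asymp\ell$. Constants $C$ below are independent of $\theta$. With $\epsilon_j=\epsilon(t_j)$, we have

$$\epsilon\asymp\epsilon_j\asymp(\xi^{n-5}/\ell)^{1/2}\to0,\qquad h\asymp\epsilon_j^3\xi^{7-n}\le\epsilon_j^3,\qquad \xi\le C\epsilon_j.\tag{14}$$

The window has $\tau$-length comparable to $\theta/h$, and $\int X^2d\tau=o(1/\epsilon_j)$ by (9). The mean of $|X|$ over the window is therefore $o(\epsilon_j)$.

Let $\beta=\sup|b|$. By (11), every $\tau$-interval of length $C/\epsilon_j$ contains a time with $W^2\le C(1+\beta)$. By (8),

$$Y'=bW+o(\epsilon_j)(1+W^2).$$

Applying Gronwall's inequality to $(Y+C)^{1/2}\asymp1+|W|$ gives $|W|\le C(1+\beta/\epsilon_j)$.

The equation for $b'$ now bounds the oscillation of $b$ by $C\theta(\epsilon_j+\beta)$. Averaging the equation for $W'$ shows that the mean of $b$ is $o(\epsilon_j+\beta)$. For small $\theta$, it follows that

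$$|b|\le C\theta\epsilon_j,\qquad |W|\le C.$$

*Step 4: a weighted energy estimate.* Let $\varrho^2=X^2+W^2+\epsilon_j^2$. By (14) and Step 3, all remainders in (8) are $o(\epsilon_j)\varrho$. Direct differentiation gives

$$\mathcal E'=-\epsilon X(X-b)-\tfrac12bW^3+o(\epsilon_j)\varrho^2\le-c\epsilon_jX^2+C\theta\epsilon_j\varrho^2,$$

$$R^2W^2\le-(XZW)'+C(X^2+\epsilon_j^2)+o(1)\varrho^2.$$

Moreover, $|\mathcal E|+|XZW|\le C\varrho^2$.

Put $\tau=0$ at $t_j$, multiply both inequalities by $\chi=e^{-\theta\epsilon_j|\tau|}$, and integrate by parts over the window. At its ends, $\chi\le\exp(-c\theta^2/\epsilon_j^2)=o(\epsilon_j)$. Also, $\int\chi\epsilon_j^2d\tau=o(1)$. We obtain

$$\int\chi X^2\le C\theta\int\chi\varrho^2+o(1),\qquad \int\chi\varrho^2\le C\int\chi X^2+o(1).$$

For small $\theta$, this implies $\int\chi X^2\to0$. That is impossible, since $|X|\ge2\delta$ at $\tau=0$ and $X'$ is bounded. ∎

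## 5 Persistent momentum for $n\ge8$

In this section, Proposition 5 is shown to be sharp using the system

$$\dot z=Q_cv,\qquad \dot v=-D_0v+u,\qquad p=v.\tag{15}$$

This is the mechanical system with constraints $\dot z_i=z_{i-1}\dot z_1$ for $i\ge3$ and kinetic energy

$$\tfrac12\Big[\dot z_1^2+\dot z_2^2+\sum_{i\ge3}(\dot z_i-z_{i-1}\dot z_1)^2\Big].$$

Let $\nu=1$ if $n\ge10$ is even, and $\nu=0$ otherwise. Put $N=(n-5-\nu)/2$, so that $N>1$.

**Proposition 6.** Let $n\ge8$ and let the gains be arbitrary. There is a damping $D_0$ satisfying Assumption 1 for which (15), (3) has a solution with

$$|p_1(t_j)|\ge\tfrac12,\qquad |u(t_j)|\ge c\,t_j^{(N+2)/(N-1)}$$

along a sequence $t_j\to\infty$. For odd $n$, any constant $D_0\ge0$ such that $D_0+\hat D$ is not diagonal has this property. For even $n\ge10$, $D_0$ can be taken polynomial in $z_1$.

The solution alternates between slow motion near the saddle of the Duffing oscillator and long trains of pulses. It is constructed backward in time, which keeps the errors in the slow variables small.

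### 5.1 Choice of the system

Let $\alpha=\min(1,N-1)$ and $r=x^\alpha$. For $\mu_0>0$ and a large constant $A$, define

$$\epsilon_*=k\big(\mu_0^2\kappa(0)\big)^{-1/4},\qquad \Pi(x)=\frac4{3\pi}\mu_0\epsilon_*x^{N+\nu}\Big(1+\frac{Ar}2\Big).$$

We arrange that $D_{22}=d_2$ is constant and $D_{12}=B_x(x)$, where

$$B+d_2\zeta=\Pi,\qquad \zeta(x)=\sum_{i=3}^{n-1}\frac{\bar w_ix^{i-2}}{(i-2)!},\qquad \zeta_x=\mu_0x^\nu(1+O(x))\tag{16}$$

for some constants $\bar w_i$.

- **Odd $n$.** The reflection $z_i\mapsto-z_i$ for $i\ge2$ allows us to assume $D_{12}<0$. Take $\mu_0=-D_{12}/d_2$, $B=D_{12}x$ and $\zeta=\mu_0x+\Pi/d_2$.
- **Even $n$.** Take $\mu_0=1$, $d_2=\hat D_{22}+1$, $\zeta=x^{\nu+1}/(\nu+1)$ and $B=\Pi-d_2\zeta$. Set $D_0=\mathbf d\mathbf d^\top$, where $\mathbf d=(B_x(z_1)-\hat D_{12},1)^\top$. For $n=8$, use $|z_1|$ in place of $z_1$.

Below, $x\le4x_0$, where $x_0$ is chosen small after $A$, and $o(1)$ refers to $x_0\to0$. Constants in $O(\cdot)$ are independent of $A$. This is possible because $A$ enters $D$, $\phi$, $\phi_x$, $a$ and $a_x$ only when multiplied by positive powers of $x$.

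### 5.2 Backward dynamics

From now on, $d\tau=-dt/T$. A backward solution segment is called *admissible* if it starts with $w_i=\bar w_i$ for $3\le i<n$ and $P+B+d_2z_2=0$, and satisfies throughout

$$x\le4x_0,\quad |U|,|W|\le3,\quad |Y-1|\le\sqrt r,\quad \int_0^\tau T(|X|+|W|)\,d\tau\le2x(\tau).\tag{17}$$

**Lemma 7.** On an admissible segment,

$$\mu=\mu_0x^\nu(1+O(x)),\quad \epsilon=\epsilon_*x^N(1+O(x)),\quad b=-\frac{4\epsilon}{3\pi}\Big(1+\frac{Ar}2+O(x)\Big).\tag{18}$$

With $q=|U|+|W|$ and $f=\epsilon xr$,

$$\begin{aligned}
W'&=U+O(\epsilon xq),\\
U'&=YW-\tfrac12W^3+\epsilon U+O(\epsilon xq+f),\\
Y'&=|b|W+O(\epsilon xq+T\epsilon),\\
x'&=T(|b|-U),\\
\mathcal E'&=\epsilon U^2-\tfrac12|b|W^3+O(\epsilon xq^2+fq).
\end{aligned}\tag{19}$$

**Proof.** By continuation, we may assume that (18) holds with relative errors at most $1/2$, and that $|w_i-\bar w_i|\le1$ for $3\le i<n$. Then $v$ and $Z$ are bounded, and hence so is $w_n$.

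By (17), the total variation of $x$ so far is at most $2x$. In particular, all earlier values are at most $3x$. Integrating $dw_i=(c_i/c_n)x^{n-i}dw_n$ by parts gives $w_i=\bar w_i+O(x^{n-i})$. Hence

$$\mu=\zeta_x+O(x^{n-3}),\qquad z_2=\zeta+xs+O(x^{n-2})=\zeta+O(\mu\epsilon x).$$

For (15), we have exactly $\frac d{dt}(P+B+d_2z_2)=-l_2s/x$. Since $|s|/x\asymp\mu\epsilon|W|$, the integral bound in (17) gives $P=-\Pi+O(\mu\epsilon x)$. This proves (18) and closes the continuation.

Finally, $T\asymp\epsilon x^2$, $h\le C\epsilon x$ and $\epsilon^2+Tx\le Cf$. Reversing time in (8) gives (19). ∎

Let $\mathcal N=\{q\le\sqrt r\}$ be a neighbourhood of the saddle. An exit through $U+W=\sqrt r$ is called a *right* exit, and one through $U+W=-\sqrt r$ a *left* exit. The next two lemmas concern admissible segments.

**Lemma 8.** A stay in $\mathcal N$ consists of two end layers of duration $O(\log(1/x))$ and a possibly empty middle part, called a *creep*.

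1. In a layer, $\int T(|X|+|W|)\,d\tau=O(T)$, while $Y$ changes by $o(\epsilon)$ and $\mathcal E$ by $O(\epsilon r)$.
2. In a creep, both $x'$ and $T(|X|+|W|)$ equal $(1+o(1))T|b|$, and $dY/dx=O(r/x)$.
3. Every exit is a transversal right or left exit.
4. There is a constant $C_1$ such that a stay containing a creep has $|\mathcal E|<C_1\epsilon r$ at both ends. An entry with $W>0>U$ leads to a right exit if $\mathcal E\le-C_1\epsilon r$, and to a left exit if $\mathcal E\ge C_1\epsilon r$.

**Lemma 9.** After a right exit with $|\mathcal E|\le r^{3/2}$, the solution makes one *pulse* and re-enters $\mathcal N$ transversally with $W>0>U$. The pulse crosses $W=1$, lasts $O(\log(1/x))$, and satisfies $|U|,|W|\le2+o(1)$ and $\int T(|X|+|W|)\,d\tau=O(T)$. Across it,

$$\Delta Y=\big(\tfrac83+o(1)\big)\epsilon,\qquad \Delta\mathcal E=\tfrac43\epsilon\big(Y-1-Ar+O(r)\big).$$

Both lemmas are proved in the Appendix.

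### 5.3 Construction of the solution

**Proof of Proposition 6.** Let $x_j=\Lambda^{-j}x_0$, where $\Lambda\ge10$ and $\Lambda^\alpha\ge6A$. By Lemma 8, a stay in $\mathcal N$ changes $Y$ by at most $C_2r$, with $r$ evaluated at its end.

A *$j$-arc* is a continuous family of admissible segments, indexed by $\sigma\in[0,1]$, each ending at a right exit with

$$x\in[x_j,2x_j],\qquad |\mathcal E|\le C_1\epsilon r,\qquad |Y-1|\le(C_2+1)r.$$

We also require that the final value of $x$ is $x_j$ for $\sigma=0$ and $2x_j$ for $\sigma=1$.

For any $j_0$ there is a $j_0$-arc of segments of length zero. Given $x$, take $Y=1$ and $U,W>0$ with $U+W=\sqrt r$ and $\mathcal E=0$. Together with the starting conditions of admissibility, these values successively determine $w_n$, $s$, $P$ and $v_1$.

It is now shown that a $j$-arc can be extended to a $(j-1)$-arc. At each scale, the construction uses at most $Ar/\epsilon$ pulses. These pulses and their layers contribute $O(Ax^2r)=o(x)$ to the integral in (17), and the contributions from successive scales sum geometrically. The creeps contribute at most $(1+o(1))x$. We will also have $|Y-1|\le4Ar$. Thus every inequality in (17) remains strict, and admissibility persists.

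*Step 1: a train of pulses.* Freeze $\epsilon$ and $r$ at the end of a segment of the $j$-arc. During the train, their true values change by factors $1+O(x)$. Let $Y_i,\mathcal E_i$ be the values at the $i$th subsequent entry into $\mathcal N$, and put $\Delta_i=\mathcal E_i/(2C_1\epsilon r)$.

As long as $\Delta_1,\dots,\Delta_{i-1}\le-1$ and $i\le Ar/\epsilon$, the intervening stays have no creep and end in right exits. With $\mathcal E_0=0$, Lemmas 8 and 9 give

$$Y_i=1+\tfrac83\epsilon i+O(r),\qquad \mathcal E_i-\mathcal E_{i-1}=\tfrac43\epsilon\big(\tfrac83\epsilon i-Ar+O(r)\big),$$

and therefore

$$\mathcal E_i=\tfrac43\epsilon i\big(\tfrac43\epsilon i-Ar+O(r)\big).$$

In particular, $|Y_i-1|\le3Ar$ and $\mathcal E_i=O(A^2r^2)$, so Lemma 9 remains applicable.

For large $A$, the first index $i_*$ with $\Delta_{i_*}\ge-1$ satisfies

$$i_*=\tfrac34(A+O(1))\,r/\epsilon.\tag{20}$$

If $\Delta_{i_*}=-1$, there is a further pulse. The increment formula then gives $\Delta_{i_*+1}\ge2$.

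*Step 2: opposite exits.* The ratio $r/\epsilon$ is asymptotically proportional to $x^{\alpha-N}$, and $N-\alpha\ge1$. By (20), the integer $i=i_*(1)$ therefore satisfies $i+1<i_*(0)$.

The set $\{\sigma:i_*(\sigma)>i\}$ is open. Let $\sigma_1$ be the least parameter outside it. By continuity, $\Delta_1,\dots,\Delta_i\le-1$ on $[0,\sigma_1]$, so the $(i+1)$th entry depends continuously on $\sigma$ there.

At $\sigma_1$, one of these inequalities is an equality. By Step 1 it must be the last one, and $\Delta_{i+1}(\sigma_1)\ge2$. On the other hand, $\Delta_{i+1}(0)<-1$. Thus, after the $(i+1)$th entry, the solution with $\sigma=0$ exits right and that with $\sigma=\sigma_1$ exits left. Neither creeps.

*Step 3: a long creep.* Consider the parameters in $[0,\sigma_1]$ for which this stay ends in a right exit before $x$ reaches $3x_{j-1}$. Consider also the corresponding set for left exits. These sets are relatively open and disjoint.

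Let $[0,\sigma_*)$ be the component of the first set that contains zero. Then $\sigma_*$ belongs to neither set. By Lemma 8, its solution remains in $\mathcal N$ until $x=3x_{j-1}$.

The exit value of $x$ is continuous on $[0,\sigma_*)$. It starts below $x_{j-1}$ and exceeds $2x_{j-1}$ near $\sigma_*$. Choose a subinterval on which it runs from $x_{j-1}$ to $2x_{j-1}$ and stays between these values. All these stays contain a creep, so at exit

$$|\mathcal E|\le C_1\epsilon r,\qquad |Y-1|\le3Ar(2x_j)+C_2r\le(C_2+1)r.$$

This is a $(j-1)$-arc.

*Step 4: passage to the limit.* For each $j_0$, take one segment of the resulting $0$-arc and read it forward in time. Its initial state lies in a fixed compact subset of $\{x>0\}$.

For every $1\le j\le j_0$, it has a pulse with $x\asymp x_j$. This pulse occurs before time $Cx_j^{1-N}$, since $|dt|\asymp x^{-N}|dx|$ during creeps and all other parts have bounded total duration.

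When the pulse crosses $W=1$, we have $|X|=\sqrt3/2+o(1)$ and $|X'|=1/2+o(1)$. At that instant, $|p_1|\ge1/2$ and $|u|\ge c/T\ge cx_j^{-N-2}$.

Let $j_0\to\infty$ along a diagonal subsequence on which the initial states and all these pulse times converge. By continuous dependence, the limiting solution has times $t_j\le Cx_j^{1-N}$ with

$$x(t_j)\asymp x_j,\qquad |p_1(t_j)|\ge\tfrac12,\qquad |u(t_j)|\ge cx_j^{-N-2}.$$

Since $x(t_j)\to0$, we have $t_j\to\infty$, and the proposition follows. ∎

**Remark 10.** The threshold has a simple interpretation when $\mu\asymp1$. Balancing the energy lost in a pulse requires a drift speed $|b|\asymp x^{(n-5)/2}$. The singular damping dissipates an energy of order $\int_0x^{(n-5)/2-2}dx$ along this drift, which is finite exactly when $n>7$.

## 6 Car-like system example

The solutions of Section 5 are selected by shooting, and no claim is made that they fill a set of positive measure. In this section, a limitation that does hold on such a set is established for $n=4$. It applies in particular to the car-like vehicle of [1, Section 6].

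**Proposition 11.** Let $n=4$, let Assumption 1 hold with $D_0$ smooth, and let the gains be arbitrary. There is a nonempty open set $\mathcal O$ such that $\int_0^\infty|u|^2dt=\infty$ for almost every initial state in $\mathcal O$.

Here $c_3=-6$, $c_4=24$ and $\gamma=7$. With $y=w_4/x$, the last equation of (5) becomes

$$\bar m\dot v_1=-kv_1/x^2-l_1x+gs/x+O(|v|),\qquad g=l_2(\mu+7s)+6l_3w_3-24l_4y.\tag{21}$$

The following instability result is proved in the Appendix.

**Lemma 12.** In the setting of Proposition 11, the initial states for which $\mu$ and $w_4$ both converge to positive limits form a null set.

**Proof of Proposition 11.** *Step 1: confinement.* Fix $\bar w>0$ with $\bar\mu=\rho(0)+\bar w>0$. Let $\lambda=6l_3\bar w/(l_2\bar\mu)$ and

$$\mathcal L=H-\tfrac12l_3w_3^2+\lambda\mathcal K+\theta xsP.$$

By (6), the coefficient of $sv_1/x$ in $\dot{\mathcal L}$ vanishes at the point $w=(0,0,\bar w,0)$, $v=0$. Also, $-P(Dv)_2/m\le Cv_1^2$. For small $\theta>0$, near this point we therefore have

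$$\mathcal L\asymp x^2+s^2+w_4^2+|v|^2,\qquad \dot{\mathcal L}\le-c(|v|^2+v_1^2/x^2+s^2),\qquad |\dot w_3|\le-C\dot{\mathcal L}.$$

Given a small $\iota>0$, solutions starting sufficiently close to the point remain within $\iota$ of it and satisfy $\int|v|^2dt\le\iota^2$.

Let $y_*=l_2\bar\mu/(48l_4)$. Take $\mathcal O$ to be an open set of such initial states with $x>0$, $y>2y_*$ and $|v_1|<x+w_4$.

*Step 2: $y>y_*$ for all time.* While $w_4>0$, the inequality $|v_1|\le x+w_4$ persists. Indeed, at equality (21) gives $\frac d{dt}|v_1|\le-c|v_1|/x^2$, whereas $|\frac d{dt}(x+w_4)|\le C\iota|v_1|/x^2$.

Suppose that $y$ first reaches $y_*$ at $t_2$, and let $t_1<t_2$ be the last time with $y=2y_*$. On $[t_1,t_2]$ we have $g\ge c$ and $|v_1|\le Cx$. Put $\mathcal J=\int_{t_1}^{t_2}(s^2/x^2+x^2)\,dt$. Multiplying (21) by $v_1/x^2$ and integrating gives

$$\int_{t_1}^{t_2}v_1^2/x^4\,dt\le C(1+\mathcal J).$$

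Since $\dot y=(24s/x-w_4)v_1/x^2$, equation (21) also gives

$$k\dot y=24g\frac{s^2}{x^2}+l_1yx^2-(24l_1x+gw_4)\frac sx-\Big(\frac{24s}x-w_4\Big)\big(\bar m\dot v_1+O(|v|)\big).$$

In the third term substitute $s/x=-\dot P/l_2+O(|v|)$. Then integrate the terms containing $\dot P$ and $\dot v_1$ by parts, using

$$\tfrac d{dt}(24l_1x+gw_4)=O(|v|+|v_1|/x^2),\qquad \tfrac d{dt}\big[\bar m(24s/x-w_4)\big]=O(|v|/x^2).$$

The boundary terms are $O(\iota)$. The remaining errors are bounded by $C\int|v|(|v|+x+|s|/x+|v_1|/x^2)\,dt$. By the Schwarz inequality,

$$-ky_*\ge c\mathcal J-C\iota(1+\sqrt{\mathcal J}),$$

which is impossible for small $\iota$.

*Step 3: finite control energy is exceptional.* The second component of $\Theta^{-\top}Gu$ is $-l_2s/x+O(|v|)$. If $u\in L^2$, then $s/x\in L^2$. By (4) and (5), $w_3$ and $w_4$ converge, and $\mu$ has a positive limit.

Suppose that $w_4\to0$. Then

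$$w_4(t)\le24\|s/x\|_{L^2(t,\infty)}\|v_1/x\|_{L^2(t,\infty)}=o\big(\sqrt{\mathcal L(t)}\big).$$

By Step 2, $x+|v_1|\le Cw_4$. Hence eventually $\mathcal L\le C(s^2+P^2)$ and $\dot{\mathcal L}\le-c\mathcal L$, so $x$ decays exponentially. This contradicts the bound $|\log(x(t)/x(0))|\le C\sqrt t$ implied by (4).

Thus $w_4$ also has a positive limit, and Lemma 12 applies. ∎

## 7 Conclusion

In this paper, the convergence of the configuration established in [1] was shown to extend to the momentum, for all systems satisfying Assumption 1, exactly when $n\le7$. In every higher dimension the momentum can persist and the control action can be unbounded, whatever the gains. For the car-like vehicle the momentum converges, but the control energy is infinite on a set of positive measure. The example for $n=8$ uses damping that is only Hölder continuous at $z_1=0$. Whether smooth damping admits a counterexample in that dimension is not decided here.

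## Appendix

**Proof of Lemma 8.** Let $\eta_\pm=U\pm W$, so that $q=\max|\eta_\pm|$. In $\mathcal N$, (19) gives

$$\eta_\pm'=\pm\eta_\pm+o(1)q+O(f),\qquad x'/x=o(1).$$

This proves claim 3.

On a stay $[\tau_0,\tau_1]$, apply variation of constants forward to $\eta_-$ and backward to $\eta_+$. Absorbing the term $o(1)q$ in the corresponding weighted supremum norm gives

$$q\le C\sqrt r\big(e^{-(\tau-\tau_0)/2}+e^{-(\tau_1-\tau)/2}\big)+Cf.$$

Outside end layers of duration $O(\log(1/x))$, we thus have $q\le Cf=o(\epsilon)$. As $f/T\asymp r/x$, claim 2 follows from (19). Within a layer, $\int q\,d\tau\le C\sqrt r$ and $\int q^2d\tau\le Cr$, which gives claim 1.

In a creep, $\mathcal E=O(f^2)$. Together with claim 1, this gives the first part of claim 4 for large $C_1$. It also shows that an entry with $|\mathcal E|\ge C_1\epsilon r$ has no creep and keeps the sign of $\mathcal E$. If $\mathcal E<0$, then $W$ cannot vanish, so the exit is right. If $\mathcal E>0$, then $U$ cannot vanish, so the exit is left. ∎

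**Proof of Lemma 9.** Let $Y_0$ be the value at exit. While $q\ge\sqrt r$ and $\int q\,d\tau$ is bounded, (19) shows that $Y$ and $\mathcal E$ change by $O(\epsilon)=O(r^2)$. Hence

$$U^2=U_0(W)^2+O(r^{3/2}),\qquad U_0(W)=W\sqrt{Y_0-W^2/4}.$$

On the portions with $W\le1$, we have $W\ge c\sqrt r$. Both $|U|$ and $|W'|$ then equal $U_0(W)(1+O(r^{3/2}/W^2))$, so $W$ can be used as the integration variable.

The portion with $W\ge1$ takes bounded time. By Gronwall's inequality, it stays within $O(r^{3/2})$ of a translate of the homoclinic orbit $W=2\sqrt{Y_0}\operatorname{sech}(\sqrt{Y_0}\tau)$.

These facts prove the return, the duration bound and $\int q\,d\tau=O(1)$, which closes the continuation. Comparing with the integrals along the homoclinic orbit, whose omitted tails have $W=O(\sqrt r)$, gives

$$\int U^2d\tau=\tfrac83Y_0^{3/2}+O(r),\quad \int W^3d\tau=4\pi Y_0+O(r),\quad \int W\,d\tau=2\pi+o(1).$$

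By (18) and (19), $\Delta Y=(\frac83+o(1))\epsilon$ and

$$\Delta\mathcal E=\tfrac83\epsilon Y_0\big(\sqrt{Y_0}-1-Ar/2\big)+O(\epsilon r).$$

Expanding with $|Y_0-1|\le\sqrt r$ completes the proof. ∎

**Proof of Lemma 12.** Denote the limits by $\mu_\infty,w_4^\infty>0$. By Lemma 3 and Proposition 5, $s,v\to0$. Use the time $d\tau=dt/x$ and the coordinates

$$\omega=(x,w_3,w_4),\qquad \mathbf e=(s,P),\qquad \eta=kv_1+24l_4w_4s.$$

Then $\omega$ converges to a point $\omega_\infty$, and (5) becomes

$$\omega'=(xv_1,-6sv_1,24sv_1/x),\qquad \mathbf e'=\mathbf A\mathbf e-\frac{\mu_\infty}{k}\eta e_1+F_1,\qquad \eta'=-\frac{k\eta}{\bar mx}+F_2,$$

where

$$\mathbf A=\begin{bmatrix}24l_4w_4^\infty\mu_\infty/k&1/m(0)\\-l_2&0\end{bmatrix}.$$

The function $F_1$ is smooth, vanishes when $(\mathbf e,\eta)=0$, and has zero derivative at the limit point. The function $F_2-576l_4s^2v_1/x$ is smooth and is $O(|\mathbf e|+|\eta|+x^2)$.

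The matrix $\mathbf A$ has positive trace and determinant, so its flow strictly expands some Euclidean norm $\|\cdot\|$. At late times,

$$\|\mathbf e\|'\ge c\|\mathbf e\|-C|\eta|,\qquad |\eta|'\le\frac{-c|\eta|+o(1)\|\mathbf e\|}{x}+Cx^2.$$

For large $K$, the inequality $\|\mathbf e\|>K\max(|\eta|,x^{5/2})$ would persist and force exponential growth. It therefore fails at all late times. Consequently, $|\eta|'\le-c|\eta|/x$ whenever $|\eta|\ge x^{5/2}$. For any $\iota>0$, the solution thus eventually remains in

$$\mathcal U=\{x>0,\ |\omega-\omega_\infty|\le\iota,\ |\mathbf e|+|\eta|\le x^2\}.$$

Two points of $\mathcal U$ can be joined within it by first increasing $x$ and then changing the other coordinates linearly. On $\mathcal U$, the derivatives of $\omega'$ and $F_1$ are $O(\iota)$. The derivative of $F_2$ and the vector $\eta\nabla(1/(\bar mx))$ are bounded. Hence the difference $\Delta$ of two solutions in $\mathcal U$ satisfies

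$$\|\Delta\mathbf e\|'\ge c\|\Delta\mathbf e\|-C|\Delta\eta|-C\iota|\Delta\omega|,$$

$$|\Delta\eta|'\le-(c/\iota)|\Delta\eta|+C|\Delta|,\qquad |\Delta\omega|'\le C\iota|\Delta|.$$

For large $K$ and then small $\iota$, the cone $\|\Delta\mathbf e\|\ge\max(K|\Delta\eta|,|\Delta\omega|)$ is invariant, and nonzero differences in it grow exponentially. For each $(\omega,\eta)$, at most one value of $\mathbf e$ therefore gives a solution remaining in $\mathcal U$. These states form a relatively closed set, which is null by Fubini's theorem.

Countably many sets $\mathcal U$ suffice for all possible limits. Taking preimages under the flow at integer times completes the proof. ∎
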